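# Sharp convergence rates of the smoothing sample average approximation method for stochastic second-order-cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smoothing sample average approximation of the expected residual minimization (ERM) model for stochastic second-order-cone complementarity problems. Luo and Zhang proved that its global solutions and stationary points converge, without giving a rate. We determine the rates, assuming that the squared random residual has a locally Lipschitz gradient with a square-integrable modulus. Let $\mu$ be the smoothing parameter and $N$ the sample size. We first show that, near a point of quadratic growth, global solutions lie within $O(\mu^{2/3})+O_P(N^{-1/2})$ of the solution set, which need not be discrete. We then show, with no growth or nondegeneracy condition, that every stationary point in a fixed bounded set lies within $O(\mu^{4/7})+O_P(N^{-1/2})$ of a point where the ERM objective has a Clarke subgradient of the same order. The exponent $4/7$ is optimal whenever the cone has a block of dimension at least three. For the remaining cones the optimal exponent is $2/3$. Finally, near a stationary point where the Clarke subdifferential is strongly metrically subregular, stationary points converge at the rate $O(\mu^{2/3})+O_P(N^{-1/2})$. Explicit examples show that none of these three estimates can be improved in general.

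**MSC:** 90C33; 90C15; 90C31; 65K05

**Keywords:** Second-order-cone; Stochastic complementarity problems; Sample average approximation; Smoothing function; Rate of convergence

## 1 Introduction

For $n\ge1$, let
$$\mathcal K^n=\{(x_1,x_2)\in R\times R^{n-1}\mid \|x_2\|\le x_1\}$$
be the second-order-cone. Let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}\subset R^n$, and call its factors *blocks*. Given a random element $\xi\in\Omega$ and a mapping $F:R^n\times R^n\times R^l\times\Omega\to R^{n+l}$, the stochastic second-order-cone complementarity problem (SSOCCP) asks for $(x,y,z)$ with
$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad F(x,y,z,\xi)=0\quad\text{a.s.}\tag{1.1}$$
When all $n_j=1$, this class contains the stochastic nonlinear complementarity problem.

System (1.1) is usually inconsistent. Following Chen and Fukushima [1], one minimizes an expected residual instead. Such ERM models were developed for second-order-cones by Lin et al. [2] and Wang et al. [3], and recently for symmetric cones, with a smooth complementarity function, in [4]. The rates in this line of work concern the sample size.

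Luo and Zhang [5] used the nonsmooth natural residual and combined sampling with smoothing. For compact $\Omega$, they proved that limits of global solutions of the approximate problems solve the ERM problem [5, Theorem 3.2]. They also proved that limits of stationary points are weak stationary points [5, Theorem 4.2]. The second result rests on gradient consistency and on the theory of Xu and Zhang [6]. Yan and Fukushima [7] proved a related qualitative result for programs with symmetric cone complementarity constraints, and Chi et al. [8] studied Jacobian consistency.

The sampling error is well understood. Rates for minimizers were obtained by Banholzer et al. [9] and Nguyen et al. [10], and rates for subdifferentials of unsmoothed sample averages by Tian and Royset [11]. Less is known about the smoothing error. The objective changes by $O(\mu)$, so comparing function values, as in [10, Theorem 4.1], gives the distance $O(\mu^{1/2})$ under quadratic growth. For stationary points, the estimates of Davis and Drusvyatskiy [12] require weak convexity, which the squared natural residual lacks. Royset [13] bounded errors in composite problems by distances between graphs of subdifferentials, and we adopt this point of view. For scalar complementarity constraints, Ralph and Wright [14] estimated regularization errors under strong stationarity and second-order conditions. Bouza and Still [15] obtained a rate corresponding to $O(\mu)$ under generic assumptions. To our knowledge, the worst-case order of the smoothing error for second-order-cones has not been determined.

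In this paper we determine it for the method of [5]. Under Assumption A below, which allows unbounded $\xi$, we prove the following bounds.

| Points | Further hypothesis | Quantity bounded | Smoothing error |
|---|---|---|---|
| Global solutions (Theorem 3.1) | local quadratic growth | distance to the solution set | $\mu^{2/3}$ |
| Stationary points in a bounded set (Theorem 4.1) | none | stationarity error (4.1) | $\mu^{4/7}$, or $\mu^{2/3}$ if all $n_j\le2$ |
| Stationary points (Theorem 4.2) | local strong metric subregularity | distance to the limit | $\mu^{2/3}$ |

In each case the sampling error is $O_P(N^{-1/2})$, and the exponents are optimal. Theorem 4.1 is the main result, and it contains [5, Theorem 4.2].

We write $u=(x,y,z)$ and $t_+=\max\{t,0\}$. On one block, the Jordan product is $x\circ y=(x^Ty,\;x_1y_2+y_1x_2)$, with identity $e=(1,0)$, and $L_x$ is the linear map $y\mapsto x\circ y$. On $\mathcal K$, all Jordan operations act block by block. The letter $C$ denotes constants that may change from line to line and never depend on $\mu$, $N$ or the sample.

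Section 2 states the model and the preliminaries. Sections 3 and 4 treat global solutions and weak stationary points. Section 5 gives the examples that establish optimality, and Sect. 6 concludes.

## 2 The deterministic model and its approximation problems

For $\mu\ge0$, put
$$P_\mu(w)=\tfrac12\big[w+(w^2+4\mu^2e)^{1/2}\big],\qquad \phi_\mu(x,y)=x-P_\mu(x-y),\qquad \Psi_\mu=\|\phi_\mu\|^2 .$$
Here $P_0$ is the projection onto $\mathcal K$, $\phi_0$ is the natural residual, and $\phi_\mu$ is its smoothing [16, 17]. We have $\|P_\mu(w)-P_0(w)\|\le\sqrt m\,\mu$. The map $P_\mu$ is smooth for $\mu>0$, and $P_0$ is smooth at points with no zero spectral value.

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and set
$$h(u,\xi)=\|F(u,\xi)\|^2,\qquad f(u)=\mathbb E[h(u,\xi)],\qquad f_N(u)=\frac1N\sum_{i=1}^Nh(u,\xi^i).$$
The ERM problem and its two approximations in [5] are
$$\min_u\ \theta(u):=f(u)+\Psi_0(x,y),\tag{2.1}$$
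$$\min_u\ \theta_\mu(u):=f(u)+\Psi_\mu(x,y),\tag{2.2}$$
$$\min_u\ \theta_\mu^N(u):=f_N(u)+\Psi_\mu(x,y).\tag{2.3}$$

The following assumption is in force throughout.

**Assumption A** The function $h$ is measurable in $\xi$ and differentiable in $u$, and $\mathbb E[h(0,\xi)]<\infty$. For each ball $D$ there is $L_D(\xi)$ with $\mathbb E[L_D^2]<\infty$ such that, on $D$, the gradient $\nabla h(\cdot,\xi)$ is bounded by $L_D(\xi)$ and is $L_D(\xi)$-Lipschitz.

In the setting of [5] this holds with bounded $L_D$. It implies that $\nabla f=\mathbb E[\nabla h]$ is locally Lipschitz. For compact $D$, define
$$\varepsilon_N(D)=\sup_{u\in D}\|\nabla f_N(u)-\nabla f(u)\|.$$
Our estimates hold for every realization of the sample and depend on it through $\varepsilon_N$. They apply to (2.2) on replacing $f_N$ by $f$ and $\varepsilon_N$ by $0$. The size of $\varepsilon_N$ is known.

**Lemma 2.1** *We have $\mathbb E[\varepsilon_N(D)]\le CN^{-1/2}$, and $\varepsilon_N(D)=O(\sqrt{\log\log N/N})$ with probability one (w.p.1).*

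*Proof* Each component of $\nabla h$ is a class of functions indexed by a bounded finite-dimensional set, with a square-integrable envelope and Lipschitz modulus. The first claim is the maximal inequality for such classes [18, Example 19.7 and Corollary 19.35]. The second follows from the bounded law of the iterated logarithm in the separable Banach space of continuous maps on $D$ [19, Chap. 8]. That law applies to a centered, square-integrable variable whose partial sums, divided by $\sqrt{N\log\log N}$, are bounded in probability. The first claim supplies this boundedness. See also [9]. □

We next recall the algebra of one block $\mathcal K^n$. For $n\ge2$, a *frame* is a pair $c_1=\frac12(1,v)$, $c_2=\frac12(1,-v)$ with $\|v\|=1$. For $n=1$, it is the single element $c_1=1$. Every $w$ can be written as $\sum_i\lambda_ic_i$ in some frame, and the $\lambda_i$ are its spectral values.

For $n\ge3$ and orthonormal $v,v'\in R^{n-1}$, the map
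$$\iota(M)=\Big(\tfrac{M_{11}+M_{22}}2,\ \tfrac{M_{11}-M_{22}}2\,v+M_{12}v'\Big)$$
identifies the symmetric $2\times2$ matrices with a subalgebra of $R^n$. Under this identification:

- the product $\circ$ is $\frac12(MM'+M'M)$, and the inner product is $\frac12\operatorname{tr}MM'$;
- membership in $\mathcal K^n$ is positive semidefiniteness;
- frames are the pairs $p_1p_1^T,p_2p_2^T$ with $p_1,p_2$ orthonormal.

We call $\iota$ a *matrix model*. Any two vectors lie in a common matrix model in which the first is diagonal. For $n=2$ we use only diagonal matrices, and for $n=1$ only multiples of the identity.

Finally, let
$$\mathcal C_\mu=\{Z=(X,Y)\in\mathcal K\times\mathcal K\mid X\circ Y=\mu^2e\}.$$
The link between $\phi_\mu$ and this set is classical; see [7, 20].

**Lemma 2.2** *For $\mu\ge0$, the map $(X,Y,\varphi)\mapsto(x,y)=(X+\varphi,Y+\varphi)$ is a bijection from $\mathcal C_\mu\times R^n$ onto $R^n\times R^n$. Its inverse is*
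$$X=P_\mu(x-y),\qquad Y=X-(x-y),\qquad\varphi=\phi_\mu(x,y).$$
*In each block, $\mathcal C_\mu$ consists of the pairs $(\sum X_ic_i,\sum Y_ic_i)$, where $\{c_i\}$ is a frame, $X_i,Y_i\ge0$ and $X_iY_i=\mu^2$.*

*Proof* If $(X,Y)\in\mathcal C_\mu$, then $X+Y\in\mathcal K$ and $(X+Y)^2=(X-Y)^2+4\mu^2e$. Hence $X=P_\mu(X-Y)$. The remaining statements follow by computing in a frame of $x-y$. □

## 3 Convergence rate of global optimal solutions

In this section we improve the exponent $1/2$, obtained by comparing function values, to $2/3$. The idea is to isolate the term of order $\mu$ in the objective and to show that it cancels.

We begin with one block. Let $\Lambda\ge1$, $Z^*=(X^*,Y^*)\in\mathcal C_0$ and $\ell(X,Y)=\langle A,X\rangle+\langle B,Y\rangle$. Suppose that $\|Z^*\|,\|A\|,\|B\|\le\Lambda$ and
$$\ell(Z'-Z^*)\ge-\Lambda\|Z'-Z^*\|^2\qquad\text{for all }Z'\in\mathcal C_0.\tag{3.1}$$
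For a frame $\mathfrak f=\{c_i\}$, put
$$a_i=\langle A,c_i\rangle,\qquad b_i=\langle B,c_i\rangle,\qquad H(\mathfrak f)=2\sum_i\sqrt{(a_i)_+(b_i)_+}.$$
Let $H^*$ be the minimum of $H$ over the frames of $Z^*$, which form a compact set.

**Lemma 3.1** *Let $0<\mu\le1$ and $\delta=\mu^{2/3}$. The following hold, with $C$ depending only on $\Lambda$.*

(a) *There is $\hat Z\in\mathcal C_\mu$ with $\|\hat Z-Z^*\|\le C\delta$ and $\ell(\hat Z-Z^*)\le\mu H^*+C\delta^2$.*

(b) *Let $Z\in\mathcal C_\mu$ have frame $\mathfrak f$, and let $\|Z-Z^*\|\le d$ with $\delta\le d\le1$. Then there is $Z^0\in\mathcal C_0$ with frame $\mathfrak f$ such that $\|Z-Z^0\|\le C\delta$ and $\ell(Z-Z^0)\ge\mu H(\mathfrak f)-C\mu\sqrt d$.*

(c) *If $Z^0\in\mathcal C_0$ has frame $\mathfrak f$, $\|Z^0-Z^*\|\le\rho$ and $\ell(Z^0-Z^*)\le\rho^2$, then $H(\mathfrak f)\ge H^*-C\sqrt\rho$.*

*Proof* Note that $\mu=\delta^{3/2}$. In any frame of $Z^*$, varying one coefficient in (3.1) gives
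$$X_i^*>0\Rightarrow a_i=0,\qquad Y_i^*>0\Rightarrow b_i=0,\qquad X_i^*=Y_i^*=0\Rightarrow a_i,b_i\ge0.\tag{3.2}$$

(a) Work in a frame of $Z^*$ attaining $H^*$. If $X_i^*>0$, take $\hat X_i=X_i^*+\delta$ and $\hat Y_i=\mu^2/\hat X_i\le\delta^2$. By (3.2), this index contributes at most $C\delta^2$ to $\ell(\hat Z-Z^*)$. The case $Y_i^*>0$ is symmetric. If $X_i^*=Y_i^*=0$, take
$$\hat X_i=\mu\sqrt{\frac{b_i+\delta}{a_i+\delta}},\qquad \hat Y_i=\mu\sqrt{\frac{a_i+\delta}{b_i+\delta}}.$$
Both numbers are at most $C\delta$, and the contribution is at most
$$2\mu\sqrt{(a_i+\delta)(b_i+\delta)}\le2\mu\sqrt{a_ib_i}+C\delta^2.$$

(b) We treat each index separately. First let $a_i,b_i\ge\delta$, and assume by symmetry that $a_iX_i\ge b_iY_i$. Take
$$X_i^0=\big(\sqrt{a_iX_i}-\sqrt{b_iY_i}\big)^2/a_i,\qquad Y_i^0=0.$$
Then $a_i(X_i-X_i^0)+b_iY_i=2\mu\sqrt{a_ib_i}$. Moreover, $0\le X_i-X_i^0\le2\mu\sqrt{b_i/a_i}\le C\delta$ and $Y_i\le\mu\sqrt{a_i/b_i}\le C\delta$.

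Next let $\min\{a_i,b_i\}<\delta$, so that $\mu\sqrt{(a_i)_+(b_i)_+}\le C\mu\sqrt d$. Assume by symmetry that $X_i\ge Y_i$, and take $X_i^0=X_i$, $Y_i^0=0$. Since $Y_i\le\mu$, it remains to prove that $b_iY_i\ge-C\mu\sqrt d$.

If $X_i\ge\delta$, this follows from $Y_i\le\mu\sqrt\delta$. If $X_i<\delta$, form $Z'\in\mathcal C_0$ from $Z$ by replacing $(X_i,Y_i)$ with $(0,\sqrt d)$ and setting the smaller coefficient of the other index, if there is one, to zero. Then $Z'-Z^*=(0,\sqrt d\,c_i)+O(d)$. So (3.1) gives $b_i\ge-C\sqrt d$, as required.

(c) If $n\le2$ or $Z^*=0$, then $\mathfrak f$ is a frame of $Z^*$. If $X^*+Y^*\in\operatorname{int}\mathcal K^n$, then $H^*=0$ by (3.2). The claim is clear in these cases.

Otherwise, by symmetry, there is a matrix model containing $\mathfrak f=\{p_1p_1^T,p_2p_2^T\}$ in which $X^*=\operatorname{diag}(0,r)$ and $Y^*=0$, with $0<r\le C$. Define symmetric matrices $\mathbf A,\mathbf B$ by $\langle A,\iota(M)\rangle=\operatorname{tr}\mathbf AM$ and $\langle B,\iota(M)\rangle=\operatorname{tr}\mathbf BM$.

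By (3.2), we have $a:=\mathbf A_{11}\ge0$, $b:=\mathbf B_{11}\ge0$, $\mathbf A_{22}=0$ and $H^*=2\sqrt{ab}$. Small rotations of $X^*$ in (3.1) give $\mathbf A_{12}=0$. Taking $Z'=(0,rpp^T)$ with $\|p\|=1$ gives $\mathbf B+\Lambda rI\succeq0$. Thus $|p|_*=(p^T(\mathbf B+\Lambda rI)p)^{1/2}$ is a seminorm. Write $e_1=(1,0)^T=k_1p_1+k_2p_2$. Then $a_i=ak_i^2$ and $b_i=p_i^T\mathbf Bp_i$.

If $r\le4\rho$, the claim follows on multiplying
$$\sqrt b\le|e_1|_*\le\sum_i|k_i|\,|p_i|_*\le\sum_i|k_i|\sqrt{(b_i)_+}+C\sqrt r$$
by $2\sqrt a$.

Let $r>4\rho$. After relabeling, the coefficients of $Z^0$ satisfy $X_2^0\ge r/2$, and hence $Y_2^0=0$. Put $T=ak_1^2X_1^0+ak_2^2X_2^0$. By hypothesis, $T+b_1Y_1^0\le\rho^2$. Inequality (3.1) at $(X^0,2Y^0)$ gives $T+2b_1Y_1^0\ge-C\rho^2$. Therefore $T\le C\rho^2$, so
$$rak_2^2\le C\rho^2,\qquad ak_2^2\le C\rho.$$
The Cauchy–Schwarz inequality for $|\cdot|_*$ gives $|e_1^T\mathbf Bp_2|\le C(\sqrt b+\sqrt r)$. Since $k_1p_1=e_1-k_2p_2$, we obtain
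$$a_1b_1=a\big(b-2k_2e_1^T\mathbf Bp_2+k_2^2b_2\big)\ge ab-C\sqrt{ab}\,\sqrt\rho-C\rho.$$
It follows that $\sqrt{a_1(b_1)_+}\ge\sqrt{ab}-C\sqrt\rho$, which proves the claim. □

Let $S$ be the set of global solutions of (2.1), and let $\theta^*$ be the optimal value.

**Theorem 3.1** *Let $\bar u\in S$, and suppose that for some $\sigma>0$,*
$$\theta(u)\ge\theta^*+\sigma\operatorname{dist}(u,S)^2\qquad\text{for all $u$ near }\bar u.\tag{3.3}$$
*Let $D$ be the closed unit ball around $\bar u$. There are a neighborhood $U$ of $\bar u$ and a constant $C$ such that, for all $\mu>0$ and all $N$, every global solution $u\in U$ of (2.3) satisfies*
$$\operatorname{dist}(u,S)\le C\big(\mu^{2/3}+\varepsilon_N(D)\big).$$

*Proof* Put $d=\operatorname{dist}(u,S)$, $\delta=\mu^{2/3}$ and $\eta=\delta+\varepsilon_N(D)$. We may assume that $d\ge\eta$, so that $\mu\le d^{3/2}$. Let $u^*\in S$ be nearest to $u$. All points used below lie within $Cd$ of $u^*$. We take $U$ so small that they lie in $D$, that (3.3) applies to them, and that $Cd\le1$.

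For $\zeta=(X,Y,\varphi,z)$, define
$$G(\zeta)=f(X+\varphi,Y+\varphi,z)+\|\varphi\|^2,$$
and define $G_N$ in the same way from $f_N$. By Lemma 2.2, $u$ corresponds to a minimizer $\zeta=(Z,\varphi,z)$ of $G_N$ subject to $Z\in\mathcal C_\mu$. Likewise, $u^*$ corresponds to a minimizer $\zeta^*=(Z^*,\varphi^*,z^*)$ of $G$ subject to $Z\in\mathcal C_0$. Moreover, $\|\zeta-\zeta^*\|\le C(d+\mu)\le Cd$.

The gradient of $G$ in $(\varphi,z)$ vanishes at $\zeta^*$. Let $\ell=\sum_j\ell_j$ be its derivative in $Z$ there, split by blocks. Since $\nabla G$ is locally Lipschitz and $\zeta^*$ is a minimizer, each $\ell_j$ satisfies (3.1), with $\Lambda$ independent of $u^*$. (For $\|Z'-Z^*\|\ge1$, use the boundedness of $\ell_j$.)

Apply Lemma 3.1(a) and (b) in each block, the latter with $Cd$ in place of $d$. This gives $\hat Z$ and $Z^0$. From now on, $H^*$ and $H(\mathfrak f)$ denote sums over the blocks. Comparing $\zeta$ with $\hat\zeta=(\hat Z,\varphi^*,z^*)$ in $G_N$, we get
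$$G(\zeta)\le G(\hat\zeta)+C\varepsilon_N(D)\,d\le\theta^*+\mu H^*+C\eta d.\tag{3.4}$$
On the other hand, $G(\zeta)\ge\theta^*+\ell(Z-Z^*)-Cd^2$. Together with (3.4) and part (b), this yields
$$\ell(Z^0-Z^*)\le\mu\big(H^*-H(\mathfrak f)\big)+Cd^2.\tag{3.5}$$

Define $\rho\ge0$ by
$$\rho^2=\|Z^0-Z^*\|^2+\sum_j\big(\ell_j(Z_j^0-Z_j^*)\big)_+ .$$
Each $\ell_j(Z_j^0-Z_j^*)$ is at least $-Cd^2$ by (3.1). Hence (3.5) and part (c) give $\rho^2\le Cd^2+Cd^{3/2}\sqrt\rho$. Thus $\rho\le Cd$, and $H(\mathfrak f)\ge H^*-C\sqrt d$.

Let $\zeta^0=(Z^0,\varphi,z)$. Since $\|\zeta-\zeta^0\|\le C\delta$ and $\mu\sqrt d\le\delta d$, part (b) now gives
$$G(\zeta)-G(\zeta^0)\ge\ell(Z-Z^0)-C\delta d\ge\mu H^*-C\delta d.$$
Subtracting this from (3.4), we find that the point $u^0$ corresponding to $\zeta^0$ satisfies $\theta(u^0)\le\theta^*+C\eta d$. As $\|u-u^0\|\le C\delta$, condition (3.3) gives $\sigma(d-C\delta)_+^2\le C\eta d$. Therefore $d\le C\eta$. □

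## 4 Convergence rate of weak stationary points

We first introduce a measure of stationarity. We then approximate the graph of $\nabla\Psi_\mu$ by the graph of the Clarke generalized gradient $\partial\Psi_0$, and deduce the rates.

**Definition 4.1** As in [5], a point $u$ is a *weak stationary point* of (2.1) if $0\in\partial\theta(u)=\nabla f(u)+\partial\Psi_0(x,y)\times\{0\}$. The set of these points is denoted by $\Sigma$. A point is *stationary* for (2.3) if $\nabla\theta_\mu^N(u)=0$.

**Definition 4.2** The *stationarity error* of $u$ is
$$\mathcal R(u)=\inf_{u'}\big\{\|u-u'\|+\operatorname{dist}(0,\partial\theta(u'))\big\}.\tag{4.1}$$

This is the distance from $(u,0)$ to the graph of $\partial\theta$, as used in [12, 13]. The function $\mathcal R$ is 1-Lipschitz and vanishes exactly on $\Sigma$. Moving $u$ is necessary: $\operatorname{dist}(0,\partial\theta(u))$ need not be small near a stationary point at which $\theta$ has a kink.

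The gradient $\partial\Psi_0$ is a product over the blocks, so we again consider one block. In the variables of Lemma 2.2, the chain rule [21, Theorem 2.6.6] gives, for $\mu\ge0$,
$$\partial\Psi_\mu(x,y)=\big\{2\big((I-V)\varphi,\ V\varphi\big)\mid V\in\partial P_\mu(X-Y)\big\}.$$
We therefore define
$$\mathcal G_\mu=\big\{(X,Y,A,B)\mid (X,Y)\in\mathcal C_\mu,\ B=V(A+B)\text{ for some }V\in\partial P_\mu(X-Y)\big\}.$$
The linear map
$$(X,Y,A,B)\mapsto\big((X+A+B,\ Y+A+B),\ 2(A,B)\big)\tag{4.2}$$
takes $\mathcal G_\mu$ onto the graph of $\partial\Psi_\mu$. The set $\mathcal G_\mu$ is invariant under multiplying $(A,B)$ by a real number and under exchanging $(X,A)$ with $(Y,B)$.

The next lemma collects facts that can be read off from known Jacobian formulas [16, 23]. We include a short proof.

**Lemma 4.1**

(a) *Every point of $\mathcal G_\mu$ satisfies $X\circ A=Y\circ B$. Conversely, this equation implies $(X,Y,A,B)\in\mathcal G_\mu$ if $(X,Y)\in\mathcal C_\mu$ and $X+Y\in\operatorname{int}\mathcal K^n$.*

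(b) *If $\mu>0$ and $(X,Y,A,B)\in\mathcal G_\mu$, then $(0,0,A,B)\in\mathcal G_0$ and $\|A\|,\|B\|\le\|A+B\|$.*

(c) *If $\{c_1,c_2\}$ is a frame, $r>0$ and $a\langle B,c_1\rangle\ge0$, then $(rc_2,0,ac_1,B)\in\mathcal G_0$.*

*Proof* (a) Differentiating $P_\mu(w)\circ(P_\mu(w)-w)=\mu^2e$ gives $L_{X+Y}V=L_X$ at points of differentiability. This identity passes to limits and convex combinations, and it yields $X\circ A=Y\circ B$. If $X+Y$ is interior, then $L_{X+Y}$ is invertible, and the converse follows.

(b) By the convolution formula of Chen and Mangasarian [22], applied to each spectral value,
$$P_\mu(w)=\int_{R}P_0(w-\mu te)\,\frac{2\,dt}{(t^2+4)^{3/2}} .$$
The integrand is Lipschitz in $w$, and it is differentiable at $w$ for all but at most two values of $t$. Since $P_0$ is positively homogeneous, each of its Jacobians lies in the compact convex set $\partial P_0(0)$. Hence $P_\mu'(w)\in\partial P_0(0)$. All elements of this set are symmetric, with spectrum in $[0,1]$.

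(c) Let $\Pi$ be the orthogonal projector onto the span of $c_1$. As $\lambda\to0^+$ and $\lambda\to0^-$, the Jacobian of $P_0$ at $\lambda c_1+rc_2$ tends to $I$ and $I-\Pi$, respectively. Thus $I-t\Pi\in\partial P_0(rc_2)$ for $t\in[0,1]$. The sign condition gives $t\in[0,1]$ with $ac_1=t\Pi(ac_1+B)$. □

The following lemma is the key step. Setting small spectral values to zero does not suffice: in the last two cases of the proof, the frame must also be rotated.

**Lemma 4.2** *Let $\mu>0$ and $(X,Y,A,B)\in\mathcal G_\mu$ with $\|A\|,\|B\|\le\frac12$, and put $q=2\langle A,B\rangle$. Let $0<t\le1$ and $0<s\le\frac12$. If $n\ge3$, assume that at least one of the following holds:*
$$\text{(i) } s^2\le t,\qquad\text{(ii) } q\le t^2/s^2,\qquad\text{(iii) } q>3s.$$
*Then there is $(X',Y',A',B')\in\mathcal G_0$ such that, with an absolute constant $C$,*
$$\|(A,B)-(A',B')\|\le Ct^2,\qquad\|(X,Y)-(X',Y')\|\le \frac{C\mu}{st}.$$

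*Proof* Choose a matrix model containing $X-Y$, as a diagonal matrix, and $A+B$. It also contains $X$, $Y$, $B=L_{X+Y}^{-1}L_X(A+B)$ and $A$. By Lemmas 2.2 and 4.1(a), there are $\omega_1,\omega_2>0$ with
$$X=\mu\operatorname{diag}(\omega_1^{-1},\omega_2^{-1}),\qquad Y=\mu\operatorname{diag}(\omega_1,\omega_2),$$
$$B=\begin{pmatrix}b&\beta\\ \beta&\nu\end{pmatrix},\qquad A=\begin{pmatrix}a&\kappa\beta\\ \kappa\beta&\omega_2^2\nu\end{pmatrix},\qquad a=\omega_1^2b,\quad\kappa=\omega_1\omega_2 .$$
All entries of $A$ and $B$ have absolute value at most $1$. Using the invariances of $\mathcal G_\mu$ and $\mathcal G_0$, and changing the signs of $v$ and $v'$ if necessary, we may assume that $\kappa\le1$, $\omega_2\le\omega_1$, $b\ge0$ and $\beta\ge0$. Put
$$r=\mu/\omega_2,\qquad\gamma=\omega_2/(st),\qquad\text{so that}\qquad r\gamma=\mu/(st).$$
We may thus change $A,B$ by $O(t^2)$ and $X,Y$ by $O(r\gamma)$. In each case below, we assume that the earlier cases do not apply.

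*Case 1: $\gamma\ge1$.* All entries of $X$ and $Y$ are at most $r\le r\gamma$. Take $(0,0,A,B)$, using Lemma 4.1(b).

From now on $\omega_2<st$. Hence $|A_{22}|\le t^2$ and $Y_{22}\le\mu\le r\gamma$.

*Case 2: $\omega_1\le t$.* Then $A=O(t^2)$ and $Y=O(\mu)$. Take $(X,0,0,B)$, using Lemma 4.1(a).

Cases 1 and 2 cover $n=1$. From now on $X_{11}\le\mu/t\le r\gamma$.

*Case 3: $b\le t^2$.* Set $X_{11}$, $Y_{22}$, $A_{22}$ and $B_{11}$ to zero. Since $r\kappa\beta=\mu\omega_1\beta$, the resulting point lies in $\mathcal G_0$ by Lemma 4.1(a).

From now on $b>t^2$. So $a>0$ and $\omega_1=\sqrt{a/b}\le1/t$, which gives
$$\kappa\le\gamma s,\qquad (X,Y)=\big(\operatorname{diag}(0,r),\,0\big)+O(r\gamma).\tag{4.3}$$

*Case 4: $\kappa\beta\le t^2$.* Take $(\operatorname{diag}(0,r),0,\operatorname{diag}(a,0),B)$, using Lemma 4.1(c).

Cases 1–4 cover $n=2$, where $\beta=0$. From now on $n\ge3$ and $\kappa\beta>t^2$.

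*Case 5: $b\ge\gamma s^2\beta^2$ and $\kappa\nu\ge-2a$.* Put $\vartheta=\kappa\beta/a$. Then
$$a\vartheta^2=\frac{\omega_2^2\beta^2}{b}\le\frac{\omega_2^2}{\gamma s^2}=\gamma t^2,\qquad \vartheta=\frac{a\vartheta^2}{\kappa\beta}\le\gamma .$$
Let $p=(1,\vartheta)^T$ and $p_\perp=(-\vartheta,1)^T$, and take $(rp_\perp p_\perp^T,\,0,\,app^T,\,B)$. The errors have the required size, by (4.3) and the bounds just proved. This point lies in $\mathcal G_0$ by Lemma 4.1(c), because
$$p^TBp=b+\vartheta\beta\,(2+\kappa\nu/a)\ge0.$$

*Case 6: $b<\gamma s^2\beta^2$ or $\kappa\nu<-2a$.* Put $\Delta=\beta^2-b\nu$. We claim that
$$\Delta\ge\tfrac12\beta^2,\qquad\kappa b\le\gamma t^2,\qquad ab\le\gamma\Delta,\qquad ab^2\le2t^2\Delta.\tag{4.4}$$

Suppose first that $\kappa\nu<-2a$. Then $\nu<0$, so $\Delta\ge\beta^2$ and $\Delta\ge b|\nu|$. Also $a\le\kappa|\nu|\le\kappa$, which gives $\omega_1b\le\omega_2$. Hence
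$$\kappa b\le\omega_2^2\le\gamma t^2,\qquad ab/\Delta\le a/|\nu|\le\kappa\le\gamma,\qquad ab^2/\Delta\le\kappa b\le t^2.$$

Suppose next that $b<\gamma s^2\beta^2$. Then $b\le\gamma\beta^2/4$, which gives the first and third inequalities in (4.4). Moreover, $ab\le s^2$ and
$$ab\le q=ab+2\kappa\beta^2+\omega_2^2\nu^2\le s^2+2s+s^2\le3s.$$
Thus (iii) is impossible here, and each of (i) and (ii) gives $ab\le t^2/s^2$. Consequently,
$$\kappa b=\omega_2\sqrt{ab}\le\gamma t^2,\qquad ab^2\le t^2\beta^2\le2t^2\Delta.$$
This proves (4.4).

Now put $\vartheta=b/(\beta+\sqrt\Delta)$. Then
$$\vartheta\le b/\sqrt\Delta,\qquad\vartheta\le b/\beta=\kappa b/(\kappa\beta)\le\gamma<1.$$
Let $p=(1,-\vartheta)^T$ and $p_\perp=(\vartheta,1)^T$, and let $\tilde A$ be $A$ with $A_{22}$ set to zero. From $\nu\vartheta=\beta-\sqrt\Delta$ and (4.4), we obtain
$$p^TBp=0,\qquad p^TBp_\perp=(1+\vartheta^2)\sqrt\Delta,$$
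$$p^T\tilde Ap_\perp=a\vartheta+\kappa\beta(1-\vartheta^2)>0,\qquad 0\le p_\perp^T\tilde Ap_\perp=a\vartheta^2+2\vartheta\kappa\beta\le4t^2.$$
By (4.3) and (4.4), the ratio $\kappa'=p^T\tilde Ap_\perp/p^TBp_\perp$ satisfies
$$0<\kappa'\le ab/\Delta+\sqrt2\,\kappa\le2\gamma.$$

Pass to the orthonormal basis obtained by normalizing $p$ and $p_\perp$. In this basis, let $A'$ be $\tilde A$ with its $(2,2)$ entry set to zero, and let
$$B'=B,\qquad X'=\operatorname{diag}(0,r),\qquad Y'=\operatorname{diag}(\kappa'r,0).$$
Then $X'\circ A'=Y'\circ B'$ and $X'+Y'\succ0$, so this point lies in $\mathcal G_0$ by Lemma 4.1(a). The change in $A$ is $O(t^2)$. The change in $(X,Y)$ is $O(r\gamma+r\vartheta+r\kappa')=O(r\gamma)$. □

We return to the product cone and set
$$\alpha=\begin{cases}4/7,&\text{if some }n_j\ge3,\\ 2/3,&\text{if all }n_j\le2.\end{cases}$$

**Theorem 4.1** *For every compact set $D$ there is a constant $C$ such that, for all $\mu\in(0,1]$, all $N$ and all $u\in D$,*
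$$\mathcal R(u)\le C\mu^{\alpha}+\varepsilon_N(D)+\|\nabla\theta_\mu^N(u)\|.\tag{4.5}$$
*In particular, let $\mu_k\to0^+$ and $N_k\to\infty$, and let $u^k$ be stationary for (2.3) with these parameters. Then, w.p.1, along every bounded subsequence,*
$$\mathcal R(u^k)=O\Big(\mu_k^{\alpha}+\sqrt{\log\log N_k/N_k}\Big),$$
*and every accumulation point of $\{u^k\}$ is a weak stationary point of (2.1).*

*Proof* In each block, let $(X,Y,A,B)\in\mathcal G_\mu$ correspond under (4.2) to $(x,y)$ and $\nabla\Psi_\mu(x,y)$. By Lemma 4.1(b), there is $M>0$, depending only on $D$ and $m$, with $\|A\|,\|B\|\le M/2$. Apply Lemma 4.2 to $(X,Y,A/M,B/M)$, and multiply the resulting $A',B'$ by $M$.

Let $E$ be the largest value of $t^2+\mu/(st)$ used in the blocks. By (4.2), we obtain $u'=(x',y',z)$ and $g'\in\partial\Psi_0(x',y')$ with
$$\|u-u'\|+\|g'-\nabla\Psi_\mu(x,y)\|\le CE.$$
As long as $E$ is bounded, the local Lipschitz continuity of $\nabla f$ gives
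$$\|u-u'\|+\operatorname{dist}(0,\partial\theta(u'))\le CE+\varepsilon_N(D)+\|\nabla\theta_\mu^N(u)\|.\tag{4.6}$$

In blocks with $n_j\ge3$, take $s=\frac12\mu^{1/7}$ and $t=s^2$. Then (i) holds, and both $t^2$ and $\mu/(st)$ are $O(\mu^{4/7})$. In the other blocks, take $s=\frac12$ and $t=\mu^{1/3}$, which gives $O(\mu^{2/3})$. This proves (4.5).

The remaining assertions follow from Lemma 2.1, applied to the balls of integer radius about the origin, and from the continuity of $\mathcal R$. □

*Remark 4.1* Suppose that $\operatorname{dist}(u,\Sigma)\le C\operatorname{dist}(0,\partial\theta(u))$ for all $u$ near some $\bar u\in\Sigma$. Applying this bound at the point $u'$ in (4.6) shows that, for small $\mu$, the stationary points of (2.3) near $\bar u$ lie within $C(\mu^\alpha+\varepsilon_N)$ of $\Sigma$.

If such an error bound holds at an isolated point of $\Sigma$, the exponent improves to $2/3$ for every cone.

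**Theorem 4.2** *Suppose that $\partial\theta$ is strongly metrically subregular at $\bar u\in\Sigma$, that is, for some $c>0$,*
$$c\|u-\bar u\|\le\operatorname{dist}(0,\partial\theta(u))\qquad\text{for all $u$ near }\bar u.\tag{4.7}$$
*Let $D$ be the closed unit ball around $\bar u$. There are a neighborhood $U$ of $\bar u$ and a constant $C$ such that, for all $\mu>0$, all $N$ and all $u\in U$,*
$$\|u-\bar u\|\le C\big(\mu^{2/3}+\varepsilon_N(D)+\|\nabla\theta_\mu^N(u)\|\big).$$

*Proof* Let $d=\|u-\bar u\|$, and let $\eta$ be the sum in parentheses. We may assume that $\eta\le d\le1$. Use the notation of the preceding proof, and put $2(\bar A,\bar B)=-\nabla_{(x,y)}f(\bar u)$. Since $2(A,B)=\nabla_{(x,y)}(\theta_\mu^N-f_N)(u)$, we have
$$\|(A,B)-(\bar A,\bar B)\|\le Cd.$$
In each block, therefore, $q=2\langle A,B\rangle/M^2$ and $\bar q=2\langle\bar A,\bar B\rangle/M^2$ differ by at most $Cd$. We choose $s$ and $t$ according to the sign of $\bar q$.

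If $\bar q>0$, shrink $U$ so that $q>\bar q/2$, and take $s=\min\{1/2,\bar q/6\}$ and $t=\mu^{1/3}$. Then (iii) holds, and $t^2+\mu/(st)\le C\mu^{2/3}$.

If $\bar q\le0$, then $q\le Q:=C_1d$ for a constant $C_1\ge8$. In particular, $Q\ge8\mu^{2/3}$. Take
$$t^2=\mu^{1/2}Q^{1/4},\qquad s=tQ^{-1/2}.$$
Then $s^2\le8^{-3/4}<\frac14$, and $t\le1$ if $U$ is small. Condition (ii) holds, and $\mu/(st)=t^2\le C\mu^{1/2}d^{1/4}$.

Thus $E\le C\eta^{3/4}d^{1/4}\le Cd$. For small $U$, condition (4.7) applies at $u'$, and (4.6) gives $d\le C\eta^{3/4}d^{1/4}$. Hence $d\le C\eta$. □

## 5 Examples

The two examples below are solved exactly. In both, $\xi=\pm1$ with equal probability, and $F$ is real analytic in $u$. Thus Assumption A and the assumptions of [5] hold. We write $\bar\xi_N$ for the sample mean, which is of exact order $N^{-1/2}$ by the central limit theorem.

*Example 5.1* (The exponent $2/3$) Let $\mathcal K$ be arbitrary, let $l=1$, and let
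$$F=\Big(\big(1+\|x+e\|^2+\|y+2e\|^2\big)^{1/2},\ z-\xi,\ 0,\dots,0\Big).$$
Use the variables of Lemma 2.2, and put $\psi=\varphi+e$. Up to an additive constant, $\theta_\mu^N$ equals
$$\|X+\psi\|^2+\|Y+\psi\|^2+\|\psi\|^2+2\langle e,Y\rangle+(z-\bar\xi_N)^2.$$
The same formula with $\mu=0$ and $\bar\xi_N=0$ gives $\theta$. So $\bar u=(-e,-e,0)$ is the unique solution of (2.1), and $\theta(u)\ge\theta^*+\|u-\bar u\|^2$ for all $u$.

For $\mu>0$, minimization gives $z=\bar\xi_N$ and $\psi=-(X+Y)/3$. What remains in each block is, up to a constant, the mean of
$$\tfrac23\big(\lambda^2+\mu^4/\lambda^2\big)+2\mu^2/\lambda$$
over the spectral values $\lambda$ of $X$. This strictly convex function has a minimizer $\lambda_\mu\sim(3\mu^2/2)^{1/3}$. (This scalar cube-root effect is elementary, and we claim no novelty for it; compare the estimates in [14, 15].) Hence $X=\lambda_\mu e$. For small $\mu$, the global solution $u$ of (2.3) therefore satisfies
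$$\|u-\bar u\|\ge c\big(\mu^{2/3}+|\bar\xi_N|\big)$$
with a constant $c>0$. Thus Theorem 3.1 is sharp for every $\mathcal K$.

Suppose now that all $n_j\le2$. In spectral coordinates, $\Psi_0$ is a positive combination of the terms $\min\{x_i,y_i\}^2$, and these equal $\max\{x_i^2,y_i^2\}$ near $\bar u$. So $\theta$ is strongly convex near $\bar u$. Therefore (4.7) holds, and $\mathcal R(u)$ is bounded below by a positive multiple of $\|u-\bar u\|$ near $\bar u$. Thus Theorems 4.1 and 4.2 are sharp for these cones.

*Example 5.2* (The exponent $4/7$) Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $l=2$. In a matrix model, define
$$X=\begin{pmatrix}\tau^8&0\\0&\tau^4\end{pmatrix},\quad Y=\begin{pmatrix}\tau^6&0\\0&\tau^{10}\end{pmatrix},\quad A=\begin{pmatrix}1&\tau^2\\ \tau^2&0\end{pmatrix},\quad B=\begin{pmatrix}\tau^2&1\\1&0\end{pmatrix}.$$
For $\tau>0$ and $\mu=\tau^7$, we have $X\circ Y=\mu^2e$ and $X\circ A=Y\circ B$. By Lemma 4.1(a), the polynomial curves
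$$W(\tau)=(X+A+B,\ Y+A+B),\qquad g(\tau)=2(A,B)$$
satisfy $\nabla\Psi_\mu(W(\tau))=g(\tau)$. Define
$$F_1=1-\tfrac12\big\langle g(\sin z_1),\ (x,y)-W(\sin z_1)\big\rangle,$$
$$F_2=\Big(C_0-\int_0^{\sin z_1}\langle g(t),W'(t)\rangle\,dt\Big)^{1/2},\qquad F_3=z_2-\xi,$$
and let the other components of $F$ vanish. The constant $C_0$ is chosen so that the radicand is always positive.

Let $u_\tau=(W(\tau),\arcsin\tau,\bar\xi_N)$. At this point $F_1=1$ and $\nabla_{(x,y)}F_1^2=-g(\tau)$, and the $z_1$-derivatives of $F_1^2$ and $F_2^2$ cancel. Hence $u_\tau$ is stationary for (2.3) with $\mu=\tau^7$. We claim that, for some $c>0$ and all small $\tau$,
$$\mathcal R(u_\tau)\ge c\big(\mu^{4/7}+|\bar\xi_N|\big).\tag{5.1}$$

Write $\det w=w_1^2-\|w_2\|^2$. We first show that every $(X',Y',A',B')\in\mathcal G_0$ with $(X',Y')\ne0$ satisfies
$$\det A'\cdot\det B'\cdot\big(\langle A',B'\rangle^2-\det A'\det B'\big)=0.\tag{5.2}$$
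In a frame of $(X',Y')$, write $A'=a_1c_1+a_2c_2+a_\perp$ with $a_\perp$ orthogonal to $c_1$ and $c_2$, and decompose $B'$ in the same way. Then $\det A'=a_1a_2-\|a_\perp\|^2$, and Lemma 4.1(a) gives
$$X_i'a_i=Y_i'b_i\quad(i=1,2),\qquad (X_1'+X_2')\,a_\perp=(Y_1'+Y_2')\,b_\perp.$$
If $Y'=0$, then $\det A'=0$. If $X'=0$, then $\det B'=0$. Otherwise, after relabeling, $a_2=b_1=0$ and $a_\perp=\kappa'b_\perp$ for some $\kappa'>0$. Then both $\langle A',B'\rangle^2$ and $\det A'\det B'$ equal $\kappa'^2\|b_\perp\|^4$. This proves (5.2).

On our curve, however,
$$\det A=-\tau^4,\qquad\det B=-1,\qquad\langle A,B\rangle^2-\det A\det B=\tfrac54\tau^4,\qquad\|X-Y\|\ge\tfrac12\tau^4$$
for small $\tau$. Suppose that $\mathcal R(u_\tau)<c_0\tau^4$, and take $u'$ for which the expression in (4.1) is less than $c_0\tau^4$. Since $\nabla f$ is locally Lipschitz, the corresponding point of $\mathcal G_0$ satisfies
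$$\|(X'-Y')-(X-Y)\|+\|(A',B')-(A,B)\|\le Cc_0\tau^4.$$
If $c_0$ is small enough, then $X'\ne Y'$ and none of the three factors in (5.2) vanishes. This is a contradiction, so $\mathcal R(u_\tau)\ge c_0\tau^4=c_0\mu^{4/7}$.

The $z_2$-component of (4.1) also gives $\mathcal R(u_\tau)\ge|\bar\xi_N|$, and (5.1) follows.

If $\mathcal K$ has further blocks, let $F$ be independent of them and put $x=y=\mu e$ there. Then $\phi_\mu$ vanishes on those blocks, and the argument is unchanged. Thus $\alpha$ is the optimal exponent in Theorem 4.1 for every $\mathcal K$.

## 6 Results and discussion

We have replaced the qualitative convergence theorems of [5] by nonasymptotic error bounds with optimal exponents, under a moment condition in place of compactness of $\Omega$. The bounds give a rule for choosing the smoothing parameter.

For stationary points in a bounded set, the stationarity error is $O_P(N^{-1/2})$ for all problems satisfying Assumption A if and only if $\mu=O(N^{-1/(2\alpha)})$. This means $\mu=O(N^{-7/8})$ when some block has dimension at least three, and $\mu=O(N^{-3/4})$ otherwise. For global solutions under quadratic growth, the corresponding condition is $\mu=O(N^{-3/4})$ for every cone.

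Two questions remain open. Example 5.2 proves that $4/7$ is optimal in Theorem 4.1, but we do not know whether it is optimal under the additional error bound of Remark 4.1. Also, Lemma 4.2 uses the fact that a second-order-cone has rank at most two, and we make no claim for symmetric cones of higher rank.
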